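\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem*{question}{Main Question}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\p{\boldsymbol{p}}
\def\q{\boldsymbol{q}}
\def\g{\boldsymbol{g}}
\def\h{\boldsymbol{h}}
\def\z{\boldsymbol{z}}
\def\w{\boldsymbol{\omega}}
\def\R{\mathcal{R}}
\def\D{\mathcal{D}}
\def\E{\mathbb{E}}
\def\bigO{\mathcal{O}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{ZeroLock Revisited: A Short Convergence Proof via a Fixed Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local objective construction trains the chunks of a large language model
(LLM) without passing gradients between them. Dai et al.\ recently proposed
such an algorithm, ZeroLock, and gave a convergence rate of
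$\tilde{\bigO}(1/\sqrt T)$ for any number of chunks. Their proof follows an
objective that changes at every iteration. It takes three lemmas, including
a Jacobian calculation and a drift estimate. In this work, we give a proof
without lemmas. It follows one fixed function, and the rate comes from one
Taylor expansion and one telescoping sum. The same remainder gives their
explicit bound with the same constants. Both proofs need the objective to
be smooth in the upstream readouts as well as in the parameters. The
original uses this without listing it. We state it, and we show by a
two-parameter example that the rate is false without such a condition. As
by-products, the bounded gradient assumption can be dropped, and the rate
improves to $\bigO(1/\sqrt T)$ for a frozen normalized readout head.
\end{abstract}

\section{Introduction}
Fine-tuning a large language model (LLM) on small devices usually requires
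cutting it into chunks. Under backpropagation (BP), each chunk then waits
for gradients from the chunks after it. Local objective construction
\cite{dgl,dmol,lopt} removes this wait by giving every chunk its own loss.
ZeroLock, proposed by Dai et al.\ \cite{zerolock}, applies the idea to
pipelined LLM fine-tuning. Its main theorem \cite[Theorem~1]{zerolock} says
that the mean squared local gradient over $T$ iterations is
$\tilde{\bigO}(1/\sqrt T)$.

The obstacle in such an analysis is that \textbf{the objective of a chunk
moves whenever an upstream chunk is updated}. The proof in \cite{zerolock},
the only one we know, prepares for the usual descent argument in two stages:
\begin{itemize}
\item \textbf{Update Mapping:} Lemmas 2 and 3 there rewrite the local
updates as one global update, using a block Jacobian and a coordinatewise
calculation on the simplex.
\item \textbf{Drift Control:} Lemma 4 there bounds the change of the
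objective between iterations, so that descent inequalities for different
functions can be chained.
\end{itemize}
This leads us to ask:
\begin{question}
Can the convergence of ZeroLock be read off from a single fixed function,
as it is for BP?
\end{question}

Earlier analyses treat a moving objective in two ways. (I) Comparison with a
Limit. Decoupled greedy learning \cite{dgl} compares the input distribution
of a module with its limit and assumes that the distances are summable.
(II) Descent with Drift. Li and Wai \cite{liwai}, in performative
prediction, descend on the current objective and pay a residual when it
changes. LoPT \cite{lopt} has a similar term for two chunks, and
\cite{zerolock} is also of this type. Li and Wai discuss using the fully
updated objective as a fixed potential. They set it aside because, in their
setting, it need not be smooth or aligned with the updates. Yang et al.\
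\cite{sgr} likewise identify misaligned gradients as an obstacle to local
learning. We observe that the stability assumption of \cite{zerolock}
already supplies the alignment. Three questions remain:
\begin{itemize}
\item[Q1] Does a fixed potential give the whole theorem, including its
explicit constants?
\item[Q2] Are the bounded gradient assumption and the logarithmic factor
needed?
\item[Q3] Is smoothness in the parameters alone sufficient?
\end{itemize}

Our answers are the following.
\begin{itemize}
\item Short Proof: For Q1, we derive the rate and the explicit bound from
one remainder (Theorem~\ref{thm:main}). The telescoping is the standard one
for stochastic gradient descent \cite{gl}, and its use with directions other
than the gradient is also standard \cite{bcn}. The simplification is to
expand in the parameters and the readouts at once. The rate then needs no
drift term, and no Jacobian appears anywhere.
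\item Sharper Rate: For Q2, we drop the bounded gradient assumption. We
also remove the logarithm when the readouts are bounded away from zero, as
they are for ZeroLock's frozen head (Proposition~\ref{prop:sharp}).
\item Role of Smoothness: For Q3, the answer is no. The assumptions printed
in \cite{zerolock} allow a mean squared gradient of $\Omega(T^{-1/3})$
(Proposition~\ref{prop:example}). Every proof of the rate therefore needs a
further condition. Ours works under joint smoothness, and equally under the
unlisted inequality that the original proof uses (Remark~\ref{rem:same}).
\end{itemize}
Section~\ref{sec:analysis} recalls the algorithm and proves these results in
order. Section~\ref{sec:conclusion} closes the paper.

\section{ZeroLock Algorithm and Analysis}\label{sec:analysis}

\subsection{ZeroLock Algorithm}
We use the model of \cite[Section II-C]{zerolock}, which idealizes each
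chunk as a map between consecutive readouts.

\textbf{Chunk Partitioning:} The $K$ chunks have trainable parameters
$\w=(\w_1,\dots,\w_K)\in\mathbb R^n$. For a sample $(x,y)\sim\D$, the
readouts are probability vectors with positive entries. The readout $\p_0$
depends only on $x$, and
\begin{equation}
\p_k(\w)=\hat f_k(\p_{k-1}(\w);\w_k),\quad k=1,\dots,K.
\end{equation}
Write $\p(\w)=(\p_0,\dots,\p_K)$. Such tuples are functions of $x$, with
inner product
$\langle\q,\q'\rangle_\D=\E_x\sum_k\langle\q_k(x),\q'_k(x)\rangle$ and norm
$\|\cdot\|_\D$.

\textbf{Local Objective:} Given frozen readouts $\q$, a weight
$\alpha\in(0,1]$, and a target $\p_y$,\footnote{We take $\p_y$ to have
positive entries, as under label smoothing. For an exactly one-hot target,
$\KL(\p\|\p_y)$ is infinite at every softmax output, and the gradients in
the theorem are undefined.} chunk $k$ has the loss
\begin{equation}
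L_k(\p;\q)=\alpha\KL(\p\|\p_y)+(1-\alpha)\KL(\p\|\q_{k-1}).
\end{equation}

\textbf{Fine-Tuning Process:} Start from a fixed $\w^0$. Iteration $t$
freezes $\q=\p^t\triangleq\p(\w^t)$. Each chunk computes a mini-batch
gradient of $L_k(\hat f_k(\q_{k-1};\w_k);\q)$ in $\w_k$. With these
gradients stacked into $\hat\g_t$, the step is
\begin{equation}
\Delta_t\triangleq\w^{t+1}-\w^t=-\eta_t\hat\g_t.
\end{equation}

\subsection{Theoretical Analysis: Algorithm Convergence}

\textbf{Global Objective:} Let $\p_k^*=\p_y^\alpha\q_{k-1}^{1-\alpha}/Z_k$
entrywise, where $Z_k$ makes the entries sum to one. The theorem concerns
\begin{equation}
\R(\w;\q)=\E_{(x,y)}\sum_{k=1}^K
\KL\bigl(\hat f_k(\q_{k-1};\w_k)\,\|\,\p_k^*\bigr)\ge0,
\end{equation}
which, as in \cite{zerolock}, is taken to be finite and differentiable. Put
$\R_t=\R(\cdot\,;\p^t)$. Expanding the logarithms gives the identity
$L_k(\p;\q)=\KL(\p\|\p_k^*)-\log Z_k$ noted in \cite{zerolock}. Since $Z_k$
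does not involve $\w$, and $\w_k$ occurs only in the $k$-th term, $\hat\g_t$
is the mini-batch gradient of $\R_t$ at $\w^t$. We write
\begin{equation*}
\g_t=\nabla_{\w}\R(\w^t;\p^t),\qquad \h_t=\nabla_{\q}\R(\w^t;\p^t).
\end{equation*}

\textbf{Convergence:} The following are Assumptions 2--6 of \cite{zerolock},
with the dependence on $\alpha$ suppressed. The only addition is
Assumption~\ref{a:smooth}(b), which Remark~\ref{rem:same} compares with the
original proof.

\begin{assumption}[Bounded Gradient]\label{a:grad}
For all $t$, $a_t\triangleq\E\|\g_t\|^2\le M$.
\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{a:lip}
For all $\w,\w'$, $\|\p(\w')-\p(\w)\|_\D\le\rho\|\w'-\w\|$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
(a) For all $t,\w,\w'$,
\begin{equation*}
\R_t(\w')-\R_t(\w)-\langle\nabla\R_t(\w),\w'-\w\rangle
\le\tfrac\beta2\|\w'-\w\|^2.
\end{equation*}
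(b) For pairs $\z=(\w,\q)$ and $\z'=(\w',\q')$ with $\q,\q'$ in the range of
$\p(\cdot)$, and with $\|\z\|^2=\|\w\|^2+\|\q\|_\D^2$,
\begin{equation*}
\bigl|\R(\z')-\R(\z)-\langle\nabla\R(\z),\z'-\z\rangle\bigr|
\le\tfrac\lambda2\|\z'-\z\|^2.
\end{equation*}
\end{assumption}
Part (b) is the usual Taylor bound for a $\lambda$-Lipschitz gradient.

\begin{assumption}[Stability]\label{a:stab}
For all $t$,
$\langle\h_t,\p^{t+1}-\p^t\rangle_\D\le C_{\rm fo}\|\p^{t+1}-\p^t\|_\D^2$,
where $C_{\rm fo}\ge0$.
\end{assumption}

\begin{assumption}[Sampling]\label{a:samp}
Given the past, $\hat\g_t$ has mean $\g_t$ and variance at most
$\sigma^2/B$, where $B$ is the batch size. Hence
\begin{equation}\label{eq:moments}
\E\langle\g_t,\Delta_t\rangle=-\eta_ta_t,\quad
\E\|\Delta_t\|^2\le\eta_t^2(a_t+\sigma^2/B).
\end{equation}
\end{assumption}

Our potential is the fixed function
\begin{equation}
F(\w)=\R(\w;\p(\w)).
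\end{equation}
Let $R_0=F(\w^0)$, and let $R_{\rm opt}$ be any lower bound on $F$, such as
the optimal value of $\R$. The bound in \cite{zerolock} is expressed through
the cumulative drift $\mathfrak D_T=\sum_t\E\max\{d_t,0\}$, where
$d_t=\R_{t+1}(\w^{t+1})-\R_t(\w^{t+1})$. Sums over $t$ run from $0$ to
$T-1$.

\begin{theorem}[Convergence]\label{thm:main}
Let $\eta_t=\bar\eta/\sqrt{t+\gamma}\le1/\beta$ with $\bar\eta,\gamma>0$.
Under Assumptions \ref{a:grad}--\ref{a:samp},
\begin{equation}\label{eq:main}
\frac1T\sum_t a_t\le
\frac{2(R_0-R_{\rm opt}+\mathfrak D_T)+\frac{\beta\sigma^2}{B}\sum_t\eta_t^2}
{T\bar\eta/\sqrt{T+\gamma}},
\end{equation}
and both sides are $\bigO(\log T/\sqrt T)$. Inequality \eqref{eq:main}
itself does not require Assumption~\ref{a:smooth}(b).
\end{theorem}

\begin{proof}
Let $\varepsilon_t=F(\w^{t+1})-F(\w^t)-\langle\g_t,\Delta_t\rangle$. On
every sample path, telescoping gives
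\begin{equation}\label{eq:tele}
-\sum_t\langle\g_t,\Delta_t\rangle\le R_0-R_{\rm opt}+\sum_t\varepsilon_t.
\end{equation}
The left side has mean $S\triangleq\sum_t\eta_ta_t\ge\eta_T\sum_ta_t$.

\emph{Rate.} Expand $\R$ from $(\w^t,\p^t)$ to $(\w^{t+1},\p^{t+1})$. With
$c=\frac\lambda2+(C_{\rm fo}+\frac\lambda2)\rho^2$,
\begin{align}
\varepsilon_t&\overset{(i)}{\le}\langle\h_t,\p^{t+1}-\p^t\rangle_\D
+\tfrac\lambda2\bigl(\|\Delta_t\|^2+\|\p^{t+1}-\p^t\|_\D^2\bigr)\notag\\
&\overset{(ii)}{\le}c\|\Delta_t\|^2,\label{eq:key}
\end{align}
where (i) is Assumption~\ref{a:smooth}(b) and (ii) uses
Assumptions~\ref{a:stab} and~\ref{a:lip}. By \eqref{eq:moments} and
Assumption~\ref{a:grad},
\begin{equation}\label{eq:steps}
\sum_t\E\|\Delta_t\|^2\le(M+\sigma^2/B)\sum_t\eta_t^2=\bigO(\log T).
\end{equation}
Thus \eqref{eq:tele} gives $S=\bigO(\log T)$, and dividing by $T\eta_T$
proves the rate.

\emph{Explicit bound.} The difference $\varepsilon_t-d_t$ equals
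$\R_t(\w^{t+1})-\R_t(\w^t)-\langle\g_t,\Delta_t\rangle$. Parts (b) and (a)
of Assumption~\ref{a:smooth} therefore give
\begin{equation}\label{eq:sandwich}
-\tfrac\lambda2\|\Delta_t\|^2\le\varepsilon_t-d_t
\le\tfrac\beta2\|\Delta_t\|^2.
\end{equation}
Insert the upper bound into \eqref{eq:tele}. By \eqref{eq:moments} and
$\beta\eta_t\le1$,
\begin{equation*}
S\le R_0-R_{\rm opt}+\mathfrak D_T+\frac S2
+\frac{\beta\sigma^2}{2B}\sum_t\eta_t^2,
\end{equation*}
which yields \eqref{eq:main}. The lower bound and \eqref{eq:key} give
$d_t\le(c+\frac\lambda2)\|\Delta_t\|^2$, so $\mathfrak D_T=\bigO(\log T)$ by
\eqref{eq:steps}.
\end{proof}

Inequality \eqref{eq:main} is that of \cite[Theorem~1]{zerolock}, where
$\bar\eta$ and $\beta$ are called $\eta_0$ and $\beta_R(\alpha)$. The drift
enters our proof only because that statement mentions it.

\begin{remark}\label{rem:same}
The proof of \cite[Lemma~4]{zerolock} invokes Assumption~\ref{a:smooth}(a),
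an expansion in $\w$, but obtains a remainder in the readouts. The
inequality it actually uses is
\begin{equation}\label{eq:implicit}
d_t\le\langle\h_t,\p^{t+1}-\p^t\rangle_\D+\tfrac\beta2\|\p^{t+1}-\p^t\|_\D^2.
\end{equation}
Theorem~\ref{thm:main} also holds with \eqref{eq:implicit} in place of
Assumption~\ref{a:smooth}(b), which we used twice. For the first use, adding
\eqref{eq:implicit} to the upper bound in \eqref{eq:sandwich} gives step (i)
with $\lambda=\beta$. For the second, \eqref{eq:implicit} and step (ii) give
$d_t\le c\|\Delta_t\|^2$. So our proof needs nothing beyond what the
original proof uses.
\end{remark}

\subsection{Theoretical Analysis: Sharper Rate}
The proof of the theorem is complete, and the rest of the paper is not
needed for it. We first record two more consequences of \eqref{eq:key}. The
second uses the summation by parts familiar from \cite{zinkevich}. For
ordinary stochastic gradient descent, boundedness of the objective is
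already known to remove the logarithm \cite[Theorem~3.5]{wmj}.

\begin{proposition}[Sharper Rate]\label{prop:sharp}
Take the step sizes of Theorem~\ref{thm:main}, and assume only Assumptions
\ref{a:lip}--\ref{a:samp}.
(i) The conclusions of Theorem~\ref{thm:main} on \eqref{eq:main} and its
order still hold.
(ii) If all entries of the targets and readouts are at least some $\mu>0$,
then $\frac1T\sum_ta_t=\bigO(1/\sqrt T)$.
\end{proposition}

\begin{proof}
Let $r_t=\E F(\w^t)$. Assumption~\ref{a:smooth}(a) with $\w=\w^t$ and
$\w'=\w^t-\g_t/\beta$, together with $\R\ge0$, gives $a_t\le2\beta r_t$. By
\eqref{eq:moments}, \eqref{eq:key} and induction, all $r_t$ and $a_t$ are
finite, and
\begin{equation}\label{eq:one}
\eta_ta_t\le r_t-r_{t+1}+c\eta_t^2(a_t+\sigma^2/B).
\end{equation}

(i) We have $c\eta_t\le\frac12$ for all but finitely many $t$, so summing
\eqref{eq:one} gives $S=\bigO(\log T)$. Then
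$\sum_t\E\|\Delta_t\|^2\le S/\beta+\frac{\sigma^2}{B}\sum_t\eta_t^2
=\bigO(\log T)$, which replaces \eqref{eq:steps}.

(ii) The weighted AM--GM inequality gives $Z_k\le1$. So the entries of
$\p_k^*$ are at least $\mu$, and
$0\le r_t\le\bar F\triangleq K\log(1/\mu)$. Since $1/\eta_t$ increases,
summation by parts gives $\sum_t(r_t-r_{t+1})/\eta_t\le\bar F/\eta_T$.
Dividing \eqref{eq:one} by $\eta_t$ and summing, we obtain
\begin{equation*}
\sum_ta_t\le\frac{\bar F}{\eta_T}
+c\Bigl(2\beta\bar F+\frac{\sigma^2}{B}\Bigr)\sum_t\eta_t=\bigO(\sqrt T).
\qedhere
\end{equation*}
\end{proof}

ZeroLock's head is a frozen normalization layer followed by a frozen matrix
and a softmax. Its logits are bounded uniformly in $\w$ and $x$. With
smoothed labels, the extra condition in (ii) therefore holds automatically.

\subsection{Theoretical Analysis: Role of Smoothness}
We now show that Assumption~\ref{a:smooth}(b) cannot simply be deleted. In
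the example, the second chunk chases a point that the first chunk keeps
moving. The dependence on the first chunk is flat at every iterate, so
Assumption~\ref{a:stab} does not detect it.

\begin{proposition}[Counterexample]\label{prop:example}
Let $\eta_t=\bar\eta/\sqrt{t+\gamma}\le1$. There is an instance with $K=2$
and two scalar parameters that satisfies Assumptions \ref{a:grad},
\ref{a:lip}, \ref{a:smooth}(a), \ref{a:stab} and \ref{a:samp}, with
$\beta=1$ and $C_{\rm fo}=\sigma=0$, but has
$\frac1T\sum_ta_t=\Omega(T^{-1/3})$.
\end{proposition}

\begin{proof}
\emph{Readouts.} Take one sample, $\alpha=1$, and
$\p_y=(e^{-5},1-e^{-5})$, so that $\p_k^*=\p_y$. The function
$\xi\mapsto\KL((\xi,1-\xi)\|\p_y)$ maps $(e^{-5},1)$ onto $(0,5)$ with
positive derivative. Its inverse gives a smooth curve $P$ of distributions
with $\KL(P(s)\|\p_y)=s$. This curve is Lipschitz on $[0.4,3.6]$.

\emph{Trajectory.} Let $\kappa(u)=(1+u^2)^{-1/2}$, $u_0=v_0=0$, and
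\begin{equation}\label{eq:traj}
u_{t+1}=u_t+\eta_t\kappa(u_t)^2,\quad v_{t+1}=v_t+\eta_t\kappa(u_t).
\end{equation}
Then $u_t\to\infty$, because the step sizes have infinite sum. Fix a smooth
step from $0$ to $1$ on $[0,1]$, constant near both ends and with slope in
$[0,2]$. Join consecutive points $(u_t,v_t)$ by rescaled copies of it, and
extend by zero for $u\le0$. The chord slopes are $1/\kappa(u_t)$, and
$\kappa$ decreases on $[0,\infty)$. The result is a smooth function $H$ with
\begin{equation*}
H(u_t)=v_t,\quad H'(u_t)=0,\quad 0\le\kappa H'\le2.
\end{equation*}

\emph{Chunks.} For $\w=(u,v)$, set
\begin{align*}
\ell_1(u)&=2-\arctan u,\\
\ell_2(u,v)&=2+\kappa(u)\sin(H(u)-v).
\end{align*}
Chunk 1 outputs $P(\ell_1(u))$, which determines $u$ smoothly. On that
input, chunk 2 outputs $P(\ell_2(u,v))$. Hence
$\R((u,v);\q)=\ell_1(u)+\ell_2(\tilde u,v)$ when
$\q_1=P(\ell_1(\tilde u))$. If $\w^t=(u_t,v_t)$, then
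$\g_t=-(\kappa(u_t)^2,\kappa(u_t))$. By induction, ZeroLock started at the
origin follows \eqref{eq:traj}.

\emph{Assumptions.} The gradients are exact and $\|\g_t\|^2\le2$, which
gives Assumptions \ref{a:grad} and \ref{a:samp}. Both $\ell_1$ and $\ell_2$
take values in $[0.4,3.6]$ and have first partial derivatives bounded by
$3$, which gives Assumption~\ref{a:lip}. The Hessian of $\R_t$ is diagonal
with entries in $[-1,1]$, which gives Assumption~\ref{a:smooth}(a). Finally,
$\partial_u\ell_2(u_t,v_t)=0$, so $\h_t=0$ and Assumption~\ref{a:stab}
holds.

\emph{Lower bound.} Since $u_{t+1}\le u_t+1$,
\begin{equation*}
u_{t+1}^3-u_t^3\le\frac{3(u_t+1)^2\eta_t}{1+u_t^2}\le6\eta_t.
\end{equation*}
Thus $u_T=\bigO(T^{1/6})$, and $a_t\ge\kappa(u_T)^2=\Omega(T^{-1/3})$ for
every $t<T$.
\end{proof}

Inequality \eqref{eq:main} still holds in this instance, so
$\mathfrak D_T=\Omega(T^{1/6})$. Hence \cite[Lemma~4]{zerolock} also needs a
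condition such as \eqref{eq:implicit}. The example concerns the abstract
model of the theorem and makes no claim about transformers.

\section{Conclusion}\label{sec:conclusion}
We proved the convergence theorem of ZeroLock by expanding one fixed
potential and telescoping. The argument recovers the original bound, can do
without bounded gradients, and gives $\bigO(1/\sqrt T)$ for a frozen
normalized head. We also made explicit the smoothness in the readouts that
the original proof relies on, and showed that it cannot be deleted. As in
\cite{zerolock}, the conclusion concerns the local gradients and depends on
the stability assumption. Finding conditions on the architecture that imply
stability is a natural next step.

\section{Use of AI Disclosure}
An AI model (Claude) produced the proofs and the text of this paper. The
proofs have not been checked in a proof assistant.

\end{document}
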